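# A Short Proof of Bismut's Duality Theorem in Convex Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper gives an elementary proof of the duality theorem for convex problems of stochastic control, Theorem III-1 of Bismut [1]. For a bounded horizon and a normal convex integrand satisfying two integrability assumptions, that theorem identifies each of two control functionals with the conjugate of the perturbed value function of the other. We prove it in full, including its exceptional case, and we allow the boundary cost to couple the two endpoints. We then deduce the other three theorems of [1], which keep their original numbers.

Following Rockafellar's deterministic theory [11], Bismut reduces the theorem by a change of variables to two substantial results. The first is a product formula, which he obtains from Itô's formula for discontinuous semimartingales and a uniform integrability argument. The second is Rockafellar's theorem on conjugate integral functionals [9], which rests on the normality of the conjugate integrand and on measurable selection. The later self-dual version of Boroushaki and Ghoussoub [2, Theorem 3.4] also quotes Itô's formula and the conjugacy of integral functionals. A short modern proof of the underlying interchange rule, such as [8, Theorem 1], calls on the projection and selection theorems.

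We keep the change of variables and prove what it needs without these tools.

- Only the expectation of the product formula is needed. It follows from one conditioning and Fubini's theorem, so jumps and local martingales never enter.
- One half of the conjugacy follows by taking the best of finitely many candidates and applying monotone convergence.
- The other half follows from the first by Fatou's lemma in $L^1$. The conjugate integrand never has to be shown normal.

Each of these devices is classical, and our contribution is to show that together they suffice. The conditioning identity can be found in Meyer [6, Chap. VII], and Liang, Lyons and Qian [5] similarly replace stochastic calculus by conditional expectations in backward equations. The density argument of Section 2 is in the spirit of [9]. Finite pasting and monotone limits are familiar in interchange theorems; see Hiai and Umegaki [4], and Chancelier, De Lara and Tran [3], who build on work of Giner. The deductions in Sections 4 and 5 follow the ideas of [1] and [11].

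Besides basic integration and martingale theory (Doob's $L^2$ inequality and the isometry defining the stochastic integral), the proof of the duality theorem uses two facts. A function is *proper* if it is never $-\infty$ and is somewhere finite.

**(A)** (Fenchel–Moreau [7].) A proper lower semicontinuous (l.s.c.) convex function on a Hausdorff locally convex space is the supremum of its continuous affine minorants. Equivalently, it equals its biconjugate.

**(B)** ([10, Theorems 6.1, 6.2, 10.1].) Let $D$ be the domain of a proper convex function in finite dimension. The relative interior $\operatorname{ri}D$ is nonempty, and it contains every open segment joining one of its points to a point of $D$. The restriction of the function to $D$ is continuous at each point of $\operatorname{ri}D$.

## 1. Notations

Let $(\Omega,\mathscr F,P)$ be a complete probability space with a complete right-continuous filtration $\{\mathscr F_t\}$. Let $w$ be a $d$-dimensional Brownian motion for this filtration; if $d=0$, the terms involving $w$ are omitted. Let $S$ be a stopping time bounded by a constant $T$, and let $V=\mathbb R^n$.

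Put $Z=\{(\omega,t):0\le t\le S(\omega)\}$. We give $Z$ the finite measure $\mu=dP\otimes dt$, on the completed well-measurable (optional) $\sigma$-field. Null sets are discarded without mention. A dot denotes a pointwise scalar product, and $\langle\,,\rangle$ its integral, under $P$ for random variables and under $\mu$ for functions on $Z$.

The spaces $L_2^0$ and $L_2^S$ consist of the square-integrable $V$-valued variables measurable for $\mathscr F_0$ and $\mathscr F_S$. The spaces $L_{21}$, $L_{2\infty}$ (values in $V$) and $L_{22}$ (values in $V^d$) consist of the classes of measurable functions on $Z$ satisfying, respectively,

$$E\Big(\int_0^S|y_t|\,dt\Big)^2<\infty,\qquad E\operatorname*{ess\,sup}_{t\le S}|y_t|^2<\infty,\qquad E\int_0^S|H_t|^2dt<\infty .$$

We take well-measurable representatives, extended by zero after $S$. Set

$$F=V\times V\times V^d,\qquad \mathscr X=L_{2\infty}\times L_{21}\times L_{22},\qquad \mathscr X'=L_{21}\times L_{2\infty}\times L_{22}.$$

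By the Cauchy–Schwarz inequality, $\langle\xi,\eta\rangle$ is defined on $\mathscr X\times\mathscr X'$. Since $S\le T$, both spaces contain $L^\infty(\mu;F)$ and are contained in $L^1(\mu;F)$.

The right-continuous square-integrable $V$-valued martingales, null at $0$ and stopped at $S$, form a Hilbert space under $\langle N_S,N'_S\rangle$. The integrals $\int H\,dw$ with $H\in L_{22}$ form a closed subspace $W$. We fix an orthogonal decomposition $W^\perp=W_1\oplus W_2$. (As $W$ is stable, $W^\perp$ is also the strong orthogonal used in [1].)

Let $R=L_2^0\times L_{21}\times L_{22}\times W^\perp$, and let $R_i$ be the subspace whose last component lies in $W_i$. Elements of $R$ are written $x=(x_0,\dot x,H,N)$ and $p=(p_0,\dot p,H',N')$. To $x$ we attach the process

$$x_t=x_0+\int_0^t\dot x_s\,ds+\int_0^tH_s\,dw_s+N_t ,$$

which lies in $L_{2\infty}$ by Doob's inequality. We may therefore put

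$$Jx=(x,\dot x,H)\in\mathscr X,\qquad J'p=(\dot p,p,H')\in\mathscr X'.$$

**PROPOSITION I-1.** *For all $x,p\in R$,*

$$\langle x_S,p_S\rangle=\langle x_0,p_0\rangle+\langle Jx,J'p\rangle+\langle N_S,N'_S\rangle. \tag{1.1}$$

*Proof.* Write $x=A+X$ and $p=B+Y$, with $A_t=\int_0^t\dot x_s\,ds$ and $B_t=\int_0^t\dot p_s\,ds$. Then $X$ and $Y$ are martingales stopped at $S$. The variables $\sup_t|X_t|$, $\sup_t|Y_t|$, $\int_0^S|\dot x_t|\,dt$ and $\int_0^S|\dot p_t|\,dt$ are square-integrable, which justifies each use of Fubini's theorem below.

For almost every $t$, the product $|X_S||\dot p_t|$ is integrable. Since $\dot p_t$ is $\mathscr F_t$-measurable and $X_t=E(X_S\mid\mathscr F_t)$, we then have $E(X_t\cdot\dot p_t)=E(X_S\cdot\dot p_t)$. Integrating in $t$, and treating $Y$ in the same way, gives

$$\langle X,\dot p\rangle=\langle X_S,B_S\rangle,\qquad \langle\dot x,Y\rangle=\langle A_S,Y_S\rangle .$$

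Cutting the square $[0,S]^2$ along its diagonal gives $\langle A,\dot p\rangle+\langle\dot x,B\rangle=\langle A_S,B_S\rangle$. The sum of these three identities is

$$\langle x,\dot p\rangle+\langle\dot x,p\rangle=\langle x_S,p_S\rangle-\langle X_S,Y_S\rangle .$$

Finally, $\langle X_S,Y_S\rangle=\langle x_0,p_0\rangle+\langle H,H'\rangle+\langle N_S,N'_S\rangle$ by orthogonality and the isometry. ∎

## 2. The Problem of Control

### A. *Preliminaries*

As in [1], let $L$ be a normal convex integrand on $Z\times F$ in the sense of [9]. This means that each $L(z,\cdot)$ is proper, l.s.c. and convex, and that there are measurable functions $a_k:Z\to F$, $k\ge1$, such that:

- each $L(z,a_k(z))$ is measurable in $z$;
- for each $z$, those $a_k(z)$ which lie in $D_z=\operatorname{dom}L(z,\cdot)$ are dense in $D_z$.

Let $L^*(z,\cdot)$ be the conjugate of $L(z,\cdot)$. We abbreviate $z\mapsto L(z,\xi(z))$ to $L(\xi)$, and likewise for other integrands.

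For $a\in D_z$, the pair $(a,L(z,a))$ is a limit of pairs $(a_k(z),L(z,a_k(z)))$. If $a\in\operatorname{ri}D_z$, this follows from the continuity in (B). Any other $a\in D_z$ can be approached along a segment in $\operatorname{ri}D_z$, and the values of $L$ on this segment tend to $L(z,a)$ by convexity and lower semicontinuity. Hence, using lower semicontinuity again for the first formula,

$$L(z,a)=\sup_j\,\inf\{L(z,a_k(z)):|a_k(z)-a|<1/j\}, \tag{2.1}$$

$$L^*(z,a')=\sup_k\,\{a_k(z)\cdot a'-L(z,a_k(z))\}. \tag{2.2}$$

In particular, $L$ and $L^*$ are jointly measurable. The two assumptions of [1] are in force from now on.

**ASSUMPTION II-1.** *For some $\bar\eta\in\mathscr X'$, the positive part of $L^*(\bar\eta)$ is integrable.*

**ASSUMPTION II-2.** *For some $\bar\xi\in\mathscr X$, the positive part of $L(\bar\xi)$ is integrable.*

Together with Fenchel's inequality $L(\xi)+L^*(\eta)\ge\xi\cdot\eta$, they show that

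$$I_L(\xi)=\int L(\xi)\,d\mu,\qquad I_{L^*}(\eta)=\int L^*(\eta)\,d\mu$$

are well defined, proper and convex on $\mathscr X$ and $\mathscr X'$, and are finite at $\bar\xi$ and $\bar\eta$. The next statement is the case of Rockafellar's theorem [9] that we need.

**PROPOSITION II-1.** *The functionals $I_L$ on $\mathscr X$ and $I_{L^*}$ on $\mathscr X'$ are conjugate to each other.*

*Proof.* Fenchel's inequality gives $(I_L)^*\le I_{L^*}$ and $(I_{L^*})^*\le I_L$. We prove the reverse inequalities.

(i) Fix $\eta\in\mathscr X'$ and put $g(z,a)=a\cdot\eta(z)-L(z,a)$. For $j\ge1$, list $\bar\xi(z)$ followed by those $a_k(z)$ for which $k\le j$ and $|a_k(z)|\le j$. Let $\xi_j(z)$ be the first entry that maximizes $g(z,\cdot)$ on this list.

The function $\xi_j$ is measurable, being defined by finitely many comparisons. At each point either $\xi_j=\bar\xi$ or $|\xi_j|\le j$, so $\xi_j\in\mathscr X$. The functions $g(\xi_j)$ dominate the integrable function $g(\bar\xi)$, and they increase to $L^*(\eta)$ by (2.2). By monotone convergence,

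$$(I_L)^*(\eta)\ge\int g(\xi_j)\,d\mu\ \uparrow\ I_{L^*}(\eta).$$

(ii) On the whole of $L^1(\mu;F)$ define

$$G(\xi)=\int\big(L(\xi)-\xi\cdot\bar\eta\big)\,d\mu .$$

The integrand is bounded below by the fixed integrable function $-L^*(\bar\eta)$. Thus $G$ is convex and proper, and Fatou's lemma along a.e. convergent subsequences shows that it is l.s.c. in norm. By (A), $G$ is the supremum of its minorants $\langle\cdot,h\rangle-c$ with $h\in L^\infty(\mu;F)$ and $c\in\mathbb R$.

For each such minorant, $\bar\eta+h\in\mathscr X'$, and $\langle\xi,\bar\eta+h\rangle-I_L(\xi)\le c$ for all $\xi\in\mathscr X$. By (i), this gives $I_{L^*}(\bar\eta+h)\le c$. Therefore, for $\xi\in\mathscr X$,

$$I_L(\xi)=\sup_{(h,c)}\{\langle\xi,\bar\eta+h\rangle-c\}\le(I_{L^*})^*(\xi). \qquad ∎$$

### B. *The Problem of Control*

Let $l$ be a proper l.s.c. convex function on $L_2^0\times L_2^S$. In [1] it has the form $l_0(c_0)+l_S(c_S)$. The dual data are

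$$m(c_0,c_S)=l^*(c_0,-c_S),\qquad M(z,v,v',H)=L^*(z,v',v,H).$$

We write $I_M(\xi)=\int M(\xi)\,d\mu$ for $\xi\in\mathscr X$, so that $I_M(Jp)=I_{L^*}(J'p)$.

**DEFINITION II-1.** The primal and dual problems are to minimize

$$\Phi_{l,L}(x)=l(x_0,x_S)+I_L(Jx),\quad x\in R_1,$$

$$\Phi_{m,M}(p)=m(p_0,p_S)+I_M(Jp),\quad p\in R_2 .$$

Each functional is set equal to $+\infty$ on the rest of $R$.

Neither functional takes the value $-\infty$. By the definition of $m$ and Proposition II-1, for every $p\in R$,

$$\begin{aligned}
m(p_0,p_S)&=\sup_{c_0,c_S}\{\langle c_0,p_0\rangle-\langle c_S,p_S\rangle-l(c_0,c_S)\},\\
I_M(Jp)&=\sup_{\xi\in\mathscr X}\{\langle\xi,J'p\rangle-I_L(\xi)\}.
\end{aligned} \tag{2.3}$$

Both formulas remain true when $(l,L)$ and $(m,M)$ are exchanged: the first by (A), the second by the other half of Proposition II-1.

## 3. Perturbation Methods

Pair $R$ with $R'=L_{2\infty}\times L_2^S$ by

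$$\langle p,(y,b)\rangle=\langle\dot p,y\rangle+\langle p_S,b\rangle .$$

This pairing is separating, because $p\mapsto(\dot p,p_S)$ is a bijection of $R$ onto $L_{21}\times L_2^S$. Its inverse is found by decomposing the martingale $E(p_S-\int_0^S\dot p_s\,ds\mid\mathscr F_t)$ into its initial value and its components in $W$ and $W^\perp$.

Give $R'$ any locally convex topology compatible with the pairing. A lower limit is the supremum of the infima over neighborhoods of the point, the point itself included.

**DEFINITION III-1.** For $(y,b)\in R'$, put

$$\varphi_{l,L}(y,b)=\inf_{x\in R_1}\{l(x_0,x_S-b)+I_L(x+y,\dot x,H)\}.$$

Define $\varphi_{m,M}$ by the same formula, with $(m,M,R_2)$ in place of $(l,L,R_1)$.

**THEOREM III-1.** *Under the assumptions of Sections 1 and 2, $\varphi_{l,L}$ and $\varphi_{m,M}$ are convex, and*

$$\varphi_{l,L}^*=\Phi_{m,M},\qquad \varphi_{m,M}^*=\Phi_{l,L}. \tag{3.1}$$

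*Moreover,*

$$\Phi_{l,L}^*(y,b)=\liminf_{(y',b')\to(y,b)}\varphi_{m,M}(y',b'), \tag{3.2}$$

*unless both $\Phi_{l,L}\equiv+\infty$ and $\varphi_{m,M}=+\infty$ on a neighborhood of $(y,b)$. The same holds with $(l,L)$ and $(m,M)$ exchanged.*

*Proof.* Each $\varphi$ is a partial infimum of a jointly convex function, hence convex.

Fix $p\in R$. For $(x,y,b)\in R_1\times R'$, put $c=x_S-b$ and $\xi=(x+y,\dot x,H)$. Then $(x_0,c,\xi,N)$ ranges over all of $L_2^0\times L_2^S\times\mathscr X\times W_1$. Indeed, $x_0$, $N$ and the last two components of $\xi$ determine $x$, after which $y$ and $b$ are found by subtraction. By (1.1),

$$\begin{aligned}
\langle p,(y,b)\rangle&=\langle\xi-Jx,J'p\rangle+\langle x_S-c,p_S\rangle\\
&=\langle x_0,p_0\rangle-\langle c,p_S\rangle+\langle\xi,J'p\rangle+\langle N_S,N'_S\rangle .
\end{aligned}$$

Subtract $l(x_0,c)+I_L(\xi)$ and take the supremum. The variables separate, and (2.3) gives

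$$\varphi_{l,L}^*(p)=m(p_0,p_S)+I_M(Jp)+\sup_{N\in W_1}\langle N_S,N'_S\rangle ,$$

where no term is $-\infty$. The last term is $0$ if $N'\in W_2$ and $+\infty$ otherwise. This proves the first identity in (3.1). The second follows from the symmetry of (2.3).

For (3.2), let $\psi$ denote its right side. This is the l.s.c. hull of $\varphi_{m,M}$, so it is convex and $\psi^*=\Phi_{l,L}$. Since $\psi^*>-\infty$, we have $\psi\not\equiv+\infty$. If $\psi$ is proper, (A) gives $\psi=\psi^{**}=\Phi_{l,L}^*$.

Otherwise $\psi(r_0)=-\infty$ for some $r_0$, so $\Phi_{l,L}\equiv+\infty$ and $\Phi_{l,L}^*\equiv-\infty$. If $\psi(r)<+\infty$, convexity gives $\psi((1-s)r+sr_0)=-\infty$ for $0<s\le1$, and lower semicontinuity gives $\psi(r)=-\infty$. The closed set $\{\psi=-\infty\}$ therefore contains the closure of $\{\varphi_{m,M}<+\infty\}$, and (3.2) holds there. The remaining points are exactly those excluded in the statement. The exchanged assertion has the same proof. ∎

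*Remark.* The assumption in [1] that the filtration has no time of discontinuity was not used. Bismut already describes it as dispensable.

## 4. Duality of Infima

The assumptions of Sections 1 and 2 remain in force. For $x\in R_1$ and $p\in R_2$, the last term of (1.1) vanishes, so

$$\begin{aligned}
\Phi_{l,L}(x)+\Phi_{m,M}(p)={}&\big[l(x_0,x_S)+l^*(p_0,-p_S)-\langle x_0,p_0\rangle+\langle x_S,p_S\rangle\big]\\
&+\int\big[L(Jx)+L^*(J'p)-Jx\cdot J'p\big]\,d\mu .
\end{aligned} \tag{4.1}$$

Both brackets are nonnegative by Fenchel's inequality. Writing $\alpha=\inf\Phi_{l,L}$ and $\beta=\inf\Phi_{m,M}$, we obtain $\alpha\ge-\beta$.

**THEOREM IV-1.** *Suppose that $\Phi_{l,L}$ and $\Phi_{m,M}$ are not both identically $+\infty$. Then these conditions are equivalent:*

(a) $\alpha=-\beta$;

(b) $\alpha=\liminf_{r\to0}\varphi_{l,L}(r)$;

(c) $\beta=\liminf_{r\to0}\varphi_{m,M}(r)$.

*Proof.* Since $\varphi_{l,L}(0)=\alpha$ and $\varphi_{m,M}(0)=\beta$, the hypothesis excludes both exceptional cases of Theorem III-1 at the origin. The lower limits in (b) and (c) are therefore $\Phi_{m,M}^*(0)=-\beta$ and $\Phi_{l,L}^*(0)=-\alpha$. ∎

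**DEFINITION IV-1.** We call $x\in R_1$ and $p\in R_2$ *coextremal* if $J'p\in\partial L(Jx)$ $\mu$-a.e. and $(p_0,-p_S)\in\partial l(x_0,x_S)$.

**THEOREM IV-2.** *For $x\in R_1$ and $p\in R_2$, these conditions are equivalent:*

(a) *$x$ and $p$ are coextremal;*

(b) *$x$ and $p$ solve the primal and dual problems, and $\alpha=-\beta$;*

(c) $\Phi_{l,L}(x)=-\Phi_{m,M}(p)$.

*Proof.* Condition (a) says that the first bracket in (4.1) vanishes and the second vanishes a.e. This is equivalent to (c). The chain $\Phi_{l,L}(x)\ge\alpha\ge-\beta\ge-\Phi_{m,M}(p)$ shows that (b) and (c) are equivalent. ∎

## 5. A Pontryagin-Type Principle

Take $S=T$ and $W_1=\{0\}$. Fix $x^0\in L_2^0$, and let $l(c_0,c_S)$ be $0$ if $c_0=x^0$ and $+\infty$ otherwise. Let $U$ be a nonempty compact metric space. Let $f,\sigma,K$ map $Z\times V\times U$ into $V$, $V^d$ and $[0,\infty)$. We suppose that they are measurable in $z$, continuous in $(v,u)$, and that for some constant $\kappa$,

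$$|f|+|\sigma|+K^{1/2}\le\kappa(1+|v|^2)^{1/2}.$$

As in [1, Example II-3], the control of $dx=f\,dt+\sigma\,dw$ with running cost $K$ is described by

$$\Gamma(z,v,u)=(v,f(z,v,u),\sigma(z,v,u)),\qquad L(z,a)=\inf\{K(z,v,u):\Gamma(z,v,u)=a\}.$$

We assume, as is done there, that $L(z,\cdot)$ is convex.

The hypotheses of Section 2 then hold. Compactness of $U$ shows that the infimum is attained when finite and that, for any dense sequence $(v_k,u_k)$ in $V\times U$,

$$L(z,a)=\sup_j\inf_k\{K(z,v_k,u_k)+j\,|\Gamma(z,v_k,u_k)-a|\}.$$

Indeed, the right side is at most $L(z,a)$. When it is finite, approximate minimizers have a subsequence converging, as $j\to\infty$, to a point where $\Gamma=a$, and this gives the reverse inequality. Thus $L$ is jointly measurable and l.s.c. in $a$, and it is normal with $a_k=\Gamma(\cdot,v_k,u_k)$. Assumptions II-1 and II-2 hold with $\bar\eta=0$ and $\bar\xi=a_1$.

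**THEOREM V-1.** *In this setting, suppose also that $f,\sigma,K$ are differentiable in $v$. Let $x$ and $p$ be coextremal, and put*

$$\mathscr H(z,v,u)=f(z,v,u)\cdot p(z)+\sigma(z,v,u)\cdot H'(z)-K(z,v,u).$$

*Then there is a measurable $\hat u:Z\to U$ such that, with $z$ omitted,*

$$\begin{aligned}
dx&=f(x,\hat u)\,dt+\sigma(x,\hat u)\,dw, & x_0&=x^0,\\
dp&=-\partial_v\mathscr H(x,\hat u)\,dt+H'\,dw+dN', & p_T&=0,
\end{aligned}$$

*and $\mathscr H(x,\hat u)=\max_{u\in U}\mathscr H(x,u)$ $\mu$-a.e.*

*Proof.* The condition on $\partial l$ reads $x_0=x^0$ and $p_T=0$. The condition on $\partial L$ makes $L(Jx)$ finite a.e., so

$$e(z,u)=|\Gamma(z,x(z),u)-Jx(z)|+|K(z,x(z),u)-L(z,Jx(z))|$$

has a zero in $U$. This function is measurable in $z$ and continuous in $u$.

We choose a zero by a classical device. Every nonempty compact metric space is a continuous image of the Cantor set $C\subset[0,1]$, so let $\pi:C\to U$ be continuous and onto. Let $\gamma(z)$ be the least zero of $e(z,\pi(\cdot))$. Then $\gamma(z)\le s$ exactly when $e(z,\pi(\cdot))$ has infimum zero on a fixed countable dense subset of $C\cap[0,s]$. Hence $\hat u=\pi\circ\gamma$ is measurable. Since $N=0$, the equality $\Gamma(x,\hat u)=Jx$ is the state equation.

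For almost every $z$ and all $(v,u)$, the relation $J'p\in\partial L(Jx)$ now gives

$$v\cdot\dot p+\mathscr H(v,u)\le\Gamma(v,u)\cdot J'p-L(\Gamma(v,u))\le Jx\cdot J'p-L(Jx)=x\cdot\dot p+\mathscr H(x,\hat u).$$

Taking $v=x$ gives the maximum condition. Taking $u=\hat u$ and differentiating at the maximum point $v=x$ gives $\dot p=-\partial_v\mathscr H(x,\hat u)$. ∎
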